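\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\bK}{\bar K}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nf}[1]{\lVert #1\rVert_{\mathrm F}}
\DeclareMathOperator{\SBM}{SBM}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Adv}{Adv}
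\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\logit}{logit}

\title{Low degree conjecture implies optimality of message passing\\ in stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Hua, Slot and Steurer used the low-degree conjecture for hypothesis testing to rule out weak recovery in the symmetric stochastic block model below the Kesten--Stigum (KS) threshold. In that regime the best efficient estimator is conjectured to be trivial. In a general block model, message passing reaches a nontrivial accuracy that can be far below the information-theoretic optimum. A central prediction of statistical physics is that no efficient algorithm does better.

We derive this prediction from the low-degree conjecture for testing, applied to block models in which each vertex has a public prior. The result covers every block model with a fixed number of communities and large average degree, at every constant signal-to-noise ratio. It bounds all subexponential-time algorithms by the exact state evolution value, both for recovering the labels and for learning the edge probability matrix.

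The proof is an unconditional reduction. An algorithm that beats state evolution by a constant, in any block model of average degree $d$, yields a test for a block model with public priors that lies strictly below its KS threshold. The reduction costs a factor $\exp(n/d^{\Omega(1)})$ in time, while the low-degree advantage of the testing problem stays bounded up to degree $\Omega(n)$. The main step is to invent a history of message passing iterates and write it into the input graph.
\end{abstract}

\tableofcontents

\section{Introduction}

The cavity method makes two predictions about efficient community detection \cite{DKMZ11,LKZ17}. The first concerns models in which degrees carry no information: below the Kesten--Stigum threshold, efficient algorithms cannot beat random guessing. The second concerns all block models: the best efficient accuracy is the accuracy of message passing.

The second prediction contains the first and goes well beyond it. For example, when one small community is planted, there is a range of parameters in which message passing learns a little about the community and exhaustive search finds almost all of it \cite{Mon15}. Phases in which nontrivial recovery is easy and optimal recovery appears hard occur in many models \cite{RSZ19}. In this paper we show that, at large degree, the second prediction follows from a form of the first.

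\paragraph{Block models at constant signal-to-noise ratio.}
We allow arbitrary community sizes and an arbitrary pattern of connections.

\begin{definition}[Stochastic block model]
Let $k\ge2$, let $\pi\in\R^k$ be a probability vector with positive entries, and let $K\in\R^{k\times k}$ be symmetric. Let $d\le n/2$ and $p=d/n$. In $\SBM(n,d,\pi,K)$, the labels $x_1,\dots,x_n$ are drawn independently from $\pi$. Given the labels, each pair $\{i,j\}$ is an edge independently with probability
\[
\Theta^\circ_{ij}=p+\sqrt{p(1-p)/n}\;K_{x_ix_j}.
\]
\end{definition}

We keep $\pi$ and $K$ fixed and take $d$ large. The symmetric model of \cite{DHSS25} has uniform $\pi$ and $K=k\sqrt\lambda\,(I-\one\one^\top/k)$, and its KS threshold is $\lambda=1$.

\paragraph{The accuracy of message passing.}
At large degree, belief propagation becomes approximate message passing (AMP), whose accuracy is given by a recursion on $k\times k$ matrices.

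\begin{definition}[State evolution]\label{def:se}
Let $X\in\R^k$ be the indicator vector of a label drawn from $\pi$, and let $Z\sim N(0,I_k)$ be independent of $X$. For $S\succeq0$ put
\[
m_S=\E[X\mid S^{1/2}X+Z],\qquad F(S)=\E[m_Sm_S^\top].
\]
For $\eta\ge0$, the iteration $S\mapsto\eta I+KF(S)K$ started at $0$ increases to its least fixed point $S_\eta$. We set $S_*=\lim_{\eta\downarrow0}S_\eta$.
\end{definition}

Thus $m_{S_*}$ describes the final belief of a typical vertex when message passing is given a vanishing amount of side information. See \cite{BM11,JM13,WZF24} for state evolution and its universality, and \cite{MV21} for spectral initialization. Our proofs do not use these results. The term $\eta I$ serves to move the iteration away from fixed points that are not stable. If $S_0$ is linearly stable, then $S_*=S_0$ (Fact~\ref{fact:stable}).

Let $\phi:[k]\times\mathcal Z\to[0,1]$ be a \emph{payoff}, where $\mathcal Z$ is a finite set of decisions. With $\Pi=\diag(\pi)$, define
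\[
\val_\phi(S)=\E\max_{z\in\mathcal Z}\sum_am_S(a)\phi(a,z),\qquad
\mse(S)=\Tr\big((K\Pi)^2\big)-\Tr\big((KF(S))^2\big).
\]

\begin{definition}[Beating message passing]\label{def:beat}
An algorithm for $\SBM(n,d,\pi,K)$ \emph{beats message passing by $\e$} in recovery if, with probability at least $\e$, it outputs $z\in\mathcal Z^n$ with
\begin{equation}\label{eq:rec}
\frac1n\sum_i\phi(x_i,z_i)\ge\val_\phi(S_*)+\e .
\end{equation}
It does so in learning if, with probability at least $\e$, it outputs $\hat\Theta\in\R^{n\times n}$ with
\begin{equation}\label{eq:learn}
\nf{\hat\Theta-\Theta^\circ}^2\le d(1-p)\big(\mse(S_*)-\e\big).
\end{equation}
\end{definition}

Accuracy up to a renaming of the communities is covered, because guessing the renaming costs only a factor $k!$ in the success probability.

\paragraph{Evidence for the optimality of message passing.}
The published lower bounds that match state evolution concern restricted classes of algorithms. AMP is optimal among general first-order methods \cite{CMW20}. For rank-one matrix estimation in Gaussian noise, it is optimal among polynomials of constant degree \cite{MW22}. This was recently extended to growing degree \cite{Li26b} and to degree $o(n)$ \cite{FJSW26}.

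Ding, Hua, Slot and Steurer \cite{DHSS25} opened a route to lower bounds against all algorithms. They turn an estimator into a test against the Erd\H os--R\'enyi graph, and then invoke the low-degree conjecture for testing \cite{HS17,Hop18,KWB19}. This route requires the block model itself to be hard to distinguish from an Erd\H os--R\'enyi graph. It gives nothing above the KS threshold, and nothing when communities have different expected degrees.

\paragraph{The low-degree conjecture.}
We use the conjecture for the following testing problems. For a probability vector $q$, write $V(q)=\diag(q)-qq^\top$.

\begin{definition}[Centered block model]\label{def:cbm}
Let $\mu$ be a finitely supported law on probability vectors in $\R^\ell$, and let $\Lambda\in\R^{\ell\times\ell}$ be symmetric. Under the planted law $P$, each of $N$ vertices independently receives a public prior $q_i\sim\mu$ and a hidden label drawn from $q_i$, with indicator vector $X_i$. Each pair is then an edge independently with probability
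\[
p+\sqrt{p(1-p)/N}\;\ip{X_i-q_i,\Lambda(X_j-q_j)} .
\]
Under the null law $Q$, the graph is $\mathbb G(N,p)$ and is independent of the priors. A test sees the graph and the priors. The \emph{KS parameter} $\lambda(P)$ is the spectral radius of the map $H\mapsto\Lambda\,\E_{q\sim\mu}[V(q)HV(q)]\,\Lambda$ on $\R^{\ell\times\ell}$.
\end{definition}

When $\mu$ is a point mass, this is an ordinary block model with equal expected degrees, and $\lambda(P)=1$ is its usual KS threshold. Define
\[
\Adv_{\le D}(P,Q)=\sup_f\frac{\E_Pf}{\sqrt{\E_Qf^2}},
\]
where $f$ ranges over polynomials of degree at most $D$ in the edges. The coefficients may be arbitrary functions of the priors. A sequence of tests \emph{strongly distinguishes} $P$ from $Q$ if both error probabilities tend to zero.

\begin{conjecture}[Low-degree conjecture]\label{conj:ld}
Consider a sequence of centered block models with $Np\to\infty$, with $\ell$ fixed and with $\Lambda$ bounded. If $\Adv_{\le D}(P,Q)=O(1)$ for some $D=\Omega(N)$, then for every constant $\delta<1$, no test with running time $\exp(N^\delta)$ strongly distinguishes $P$ from $Q$.
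\end{conjecture}

This differs in two ways from the assumption of \cite{DHSS25}. It is applied to a larger family, since they need it only for the symmetric model. For each model it asserts less, since it requires a bound at linear degree and excludes only strong detection.

\begin{question}\label{q:main}
Does Conjecture~\ref{conj:ld} rule out efficient algorithms that beat message passing, in every block model and on both sides of the KS threshold?
\end{question}

\section{Main result}

\subsection{Computational lower bound for recovery and learning}

We answer Question~\ref{q:main} affirmatively at large degree. We make no symmetry, rank or genericity assumption on $(\pi,K)$.

\begin{theorem}[Optimality of message passing]\label{thm:main}
Assume Conjecture~\ref{conj:ld}. Fix $\pi$, $K$, a payoff $\phi$, and constants $\e>0$ and $\delta<1$. Let $n^{\Omega(1)}\le d\le n/2$. For all large $n$, no algorithm with running time $\exp(n^\delta)$ beats message passing by $\e$ in $\SBM(n,d,\pi,K)$, in either recovery or learning.
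\end{theorem}

The exponential form of the conjecture (Conjecture~\ref{conj:exp} below) extends this to all large degrees, including constant ones.

\begin{theorem}[Lower bound for sparse graphs]\label{thm:sparse}
Assume Conjecture~\ref{conj:exp}. For all $\pi,K,\phi$ and $\e>0$ there are $c,d_0>0$ such that, whenever $d_0\le d\le n/2$, no algorithm with running time $\exp(cn)$ beats message passing by $\e$ in $\SBM(n,d,\pi,K)$, in either recovery or learning.
\end{theorem}

For learning, these theorems give the leading constant $\mse(S_*)$ of the error for each individual model. In the symmetric model with $\lambda<1$ we have $S_*=0$, and the bound is $(\lambda(k-1)-\e)\,d(1-p)$. The bound in \cite{DHSS25}, obtained at $\lambda$ close to $1$, is about $kd/4$. On the other hand, their results allow growing $k$ and vanishing recovery rates, and ours do not.

\subsection{Reduction from testing below the Kesten--Stigum threshold}

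Both theorems follow from a statement that assumes no conjecture.

\begin{theorem}[Reduction]\label{thm:red}
For all $\pi,K,\phi$ and $\e>0$ there are $c,C,d_0>0$ with the following property. Whenever $d_0\le d\le n/2$, there is a centered block model $P$, with null law $Q$, that has $2k$ labels, $N\in[2n,3n]$ vertices, density $p=d/n$ and $\|\Lambda\|\le C$, and for which:
\begin{enumerate}
\item $\lambda(P)\le1-c$ and $\Adv_{\le cn}(P,Q)\le C$.
\item Any algorithm with running time $t$ that beats message passing by $\e$ in $\SBM(n,d,\pi,K)$, in recovery or in learning, yields a test $f$ with running time $(t+n^C)\exp(n/d^c)$ such that
\[
P(f=1)\ge1-d^{-c},\qquad Q(f=1)\le e^{-cn}.
\]
\end{enumerate}
\end{theorem}

The test uses the algorithm as a black box. So an improvement over message passing in any hard phase of any block model of large degree would break the KS barrier for a centered block model. It has been suggested that progress in one hard phase should carry over to others \cite{AFUZ19}, and Theorem~\ref{thm:red} is a rigorous statement of this kind.

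Appendix~\ref{app:ext} gives two extensions. The reduction also holds for spiked Wigner matrices of any fixed rank and any finitely supported prior. For $d\ge n^{\Omega(1)}$, the public priors can be encoded in the graph, which turns $P$ into a permutation-invariant law on ordinary graphs.

\paragraph{Related work.}
The closest result is \cite{DHSS25}, whose cross-validation step we adapt. Li \cite{Li26a} develops that approach for problems with a gap between detection and recovery. Sohn and Wein \cite{SW25} prove sharp low-degree thresholds for weak recovery. Average-case reductions from planted clique and its variants \cite{BB20,BJ23} locate hard regimes up to factors that grow with $n$. To our knowledge, no earlier work derives the state evolution bound for general block models and arbitrary algorithms from a conjecture about testing.

General forms of the low-degree conjecture are false \cite{BHJK25,Mao26}. Those counterexamples are built from algebraic codes and lie outside Definition~\ref{def:cbm}. They are one reason to state Theorem~\ref{thm:red} separately.

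Several ideas in the proof come from elsewhere. Conditioning a Gaussian matrix on message passing iterates is due to Bolthausen \cite{Bol14}; see also \cite{BM11}. Recentering at the resulting beliefs, and planting such beliefs, are used in second moment arguments for spin glasses \cite{Bol19,Hua24}. Nagda and Wein \cite{NW26} amplify a test by running it on correlated noisy copies of its input. Our low-degree calculation follows \cite{KWB19,BBKMW21}.

\section{Preliminaries}

\subsection{Low-degree framework}

For centered block models, the KS condition implies the hypothesis of Conjecture~\ref{conj:ld}.

\begin{theorem}[Low-degree lower bound]\label{thm:ldlr}
For all $\ell$, $M$ and $\lambda_0<1$ there are $c,C>0$ such that every centered block model with $\ell$ labels, $\|\Lambda\|\le M$ and $\lambda(P)\le\lambda_0$ satisfies $\Adv_{\le cN}(P,Q)\le C$.
\end{theorem}

For small $d$ the reduction takes nearly exponential time, so we need a stronger assumption.

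\begin{conjecture}[Exponential low-degree conjecture]\label{conj:exp}
Under the hypotheses of Conjecture~\ref{conj:ld}, no test with running time $\exp(o(N))$ strongly distinguishes $P$ from $Q$.
\end{conjecture}

\subsection{Notation}

Algorithms and tests are randomized and non-uniform. They may use real arithmetic and Gaussian samples, and the length of a program counts toward its running time. We write $\|\cdot\|$ for the Euclidean and operator norms.

Put $\omega=(np(1-p))^{-1/2}\le\sqrt{2/d}$. For a symmetric $n\times n$ matrix $\theta$, let $\cG_\theta$ be the law of the graph with independent edges of probability $p+\omega p(1-p)\theta_{ij}$. To a graph $G$ we associate the matrix $Y$ with $Y_{ij}=\omega(G_{ij}-p)$ for $i\ne j$ and $Y_{ii}=0$. Under $\cG_\theta$, if $\omega|\theta_{ij}|\le1$, then
\[
\E Y_{ij}=\theta_{ij}/n,\qquad \operatorname{Var}Y_{ij}=\big(1+O(\omega|\theta_{ij}|)\big)/n .
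\]
Vectors indexed by vertices are stacked as the rows of a matrix. In particular, given the labels, $\SBM(n,d,\pi,K)$ is $\cG_{XKX^\top}$.

\subsection{Organization}

Section~\ref{sec:tech} outlines the proof. Appendix~\ref{app:main} describes the reduction and proves the main theorems, apart from two ingredients. Appendix~\ref{app:sim} proves the first, a simulation lemma. Appendix~\ref{app:ldlr} proves the second, Theorem~\ref{thm:ldlr}. Appendix~\ref{app:facts} collects standard facts, and Appendix~\ref{app:ext} contains the extensions.

\section{Techniques}\label{sec:tech}

\paragraph{Recentering at the fixed point.}
Suppose that message passing has converged to beliefs $M\in\R^{n\times k}$. The signal splits as
\begin{equation}\label{eq:split}
XKX^\top=(X-M)K(X-M)^\top+\big[XKM^\top+MKX^\top-MKM^\top\big].
\end{equation}
The bracket is visible only through the product $YM$, which message passing has already used. The first term is the signal of a centered block model with priors $M$. The linear map that defines its KS parameter is exactly the derivative of state evolution. So a stable fixed point corresponds to a centered block model below its KS threshold. An arbitrarily small amount of side information makes the fixed point strictly stable.

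\paragraph{Writing a history into the graph.}
The reduction has to go in the opposite direction. It receives a centered graph $Y'$ and must add the bracket in \eqref{eq:split} without knowing $X$.

For each vertex it samples a history of $r=\Theta(\log d)$ rounds of message passing that ends at the public prior of that vertex. The histories specify query vectors $U$ and the answers that $YU$ should give. The reduction computes the actual answers $Y'U$ and corrects them by resampling a $d^{-\Omega(1)}$ fraction of the pairs. Since so few pairs are touched, almost none of the centered signal is lost. This is why the final bound has the right constant.

\paragraph{Comparing likelihoods.}
We show that the resulting graph, together with the hidden labels, is within relative entropy $n/d^{\Omega(1)}$ of a true block model. To do so, we compare two joint laws of the graph and the histories. In one, the histories come first and the graph is adjusted to them. In the other, the graph comes first and the histories are computed from it by noisy message passing.

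The log-likelihood ratio has terms of order $nr$, and these cancel. The Onsager correction contributes $\Tr(J^2)$ for a certain matrix $J$. This trace is zero because each query depends only on earlier answers, which makes $J$ strictly triangular. All expectations are taken under the first law, where the histories are independent across vertices. We therefore never have to analyze message passing on a true block model.

\paragraph{Amplification and cross validation.}
A relative entropy of $n/d^{\Omega(1)}$ is too large for an arbitrary algorithm to keep working. We therefore simulate a slightly stronger signal than the algorithm expects, and then add noise. By reverse hypercontractivity, the algorithm succeeds on at least one of $\exp(n/d^{\Omega(1)})$ noisy copies.

A successful output is better than anything the public priors alone can give, so it correlates with $X-M$. We check this against edges that the algorithm has not seen. Under the null, a candidate passes with probability $e^{-\Omega(n)}$, which allows a union bound over all the copies.

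\section{Conclusion and future directions}

At large degree, the conjectured optimality of message passing in block models reduces to the hardness of detection below the KS threshold. Three questions remain open.
\begin{itemize}
\item At a fixed degree our bound is accurate only up to a term that vanishes as $d\to\infty$. Is there a reduction that gives the exact accuracy of belief propagation at every constant degree?
\item Can the reduction be made to run in polynomial time?
\item Is it enough to assume hardness for ordinary block models, in which $\mu$ is a point mass?
\end{itemize}

\appendix

\section{Computational lower bound for recovery and learning}\label{app:main}

In this section we prove Theorems~\ref{thm:red}, \ref{thm:main} and~\ref{thm:sparse}. Here and in Appendix~\ref{app:sim}, implicit constants depend only on $\pi,K,\phi,\e$, and $d$ exceeds a sufficiently large such constant. We first choose the fixed point at which to recenter.

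\begin{lemma}[Stable fixed point]\label{lem:fp}
For every $\e'>0$ there are $\beta\in(0,\frac12)$, $\eta>0$, $\kappa\in(\frac12,1)$ and $\bar S\succ0$ with $\|\bar S-S_*\|\le\e'$ such that the following hold for $\bK=K/(1-\beta)$.
\begin{enumerate}
\item The map $\cT(H)=\bK\,\E[V(m_{\bar S})HV(m_{\bar S})]\,\bK$ on $\R^{k\times k}$ has spectral radius less than $1$.
\item The sequence $S^{(0)}=0$, $S^{(t+1)}=\eta(1-2^{-t-1})I+\bK F(S^{(t)})\bK$ is increasing, and $\|\bar S-S^{(t)}\|=O(\kappa^t)$.
\item For $t\ge1$, the matrix $\Sigma_t=F(S^{(t)})-F(S^{(t-1)})$ satisfies $\Sigma_t\one=0$, and all its eigenvalues on $\one^\perp$ are $\Omega(2^{-t})$.
\end{enumerate}
\end{lemma}

We apply the lemma with $\e'$ so small that $\val_\phi$ and $\mse$ change by at most $\e/8$ between $S_*$ and $\bar S$.

\paragraph{The history of one vertex.}
Let $\gamma>0$ be a small absolute constant, fixed in Appendix~\ref{app:sim}. Put
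\[
r=\lfloor\gamma\log_2d\rfloor,\qquad B=2^r,\qquad R=1+(k-1)r .
\]
Let $L_0=\pi\in\R^{k\times1}$. For $t\ge1$ choose $L_t\in\R^{k\times(k-1)}$ with $L_tL_t^\top=\Sigma_t$. The \emph{history} of a vertex with label vector $X$ consists of the observations
\[
\tau^t=L_t^\top\bK X+w^t,\qquad y^t=(\eta2^{-t-1})^{1/2}X+\zeta^t\qquad(0\le t\le r),
\]
where the $w^t$ and $\zeta^t$ are independent standard Gaussian vectors.

Let $m^t=\E[X\mid\tau^{<t},y^{<t}]$. Since $L_0L_0^\top=F(0)$, the signal-to-noise matrices of these observations add up to $S^{(t)}$. So $m^t$ has the law of $m_{S^{(t)}}$, and the martingale increment $m^t-m^{t-1}$ has covariance $\Sigma_t$. Put $u^0=1$. For $1\le t\le r$, let $u^t\in\R^{k-1}$ be the solution of $L_tu^t=m^t-m^{t-1}$.

Concatenate the blocks $0,\dots,r$ into vectors $u,\tau,w\in\R^R$ and a matrix $L\in\R^{k\times R}$. Martingale increments are orthogonal, and $\|u\|^2=O(2^r)$ by Lemma~\ref{lem:fp}(3). Hence
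\begin{equation}\label{eq:u}
\E uu^\top=I,\qquad Lu=m^r,\qquad \E Xu^\top=L,\qquad \|L\|\le1,\qquad \|u\|\le B .
\end{equation}
Define $\Gamma=L^\top\bK L$ and $J=\E uw^\top$. The vector $u^t$ is independent of $w^s$ for $s\ge t$, so $J$ is strictly block lower triangular. Therefore
\begin{equation}\label{eq:J}
\E u\tau^\top=\Gamma+J,\qquad \Tr(J^2)=0 .
\end{equation}

\paragraph{The testing problem.}
Round $m^{r+1}$ to a random probability vector $q\in B^{-1}\mathbb Z^k$ with $\E[q\mid\tau,y]=m^{r+1}$ and $\|q-m^{r+1}\|_\infty\le1/B$. One way is to add a single uniform variable in $[0,1)$ to all partial sums of $Bm^{r+1}$ and round them down. Let $\mu_1$ be the law of $q$.

We couple $q$ with the label in the following order. Draw the history from its marginal law, then draw $q$, and then draw the label from $q$. Given the history, the label has law $m^{r+1}$. So the label and the history have the same joint law as before, and in addition they are independent given $q$. By Lemma~\ref{lem:fp}(2) and Fact~\ref{fact:F},
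\begin{equation}\label{eq:q}
\E[X\mid q,\tau,y]=q,\qquad \E\|q-m^r\|^2=O(\kappa^r),
\end{equation}
and $\mu_1$ converges weakly to the law of $m_{\bar S}$ as $d\to\infty$.

The model $P$ has $N=2n+\lceil n^{2/3}\rceil$ vertices and $2k$ labels. With probability $\frac12$ a vertex is a \emph{main} vertex, with prior $(q,0)$ where $q\sim\mu_1$. Otherwise it is a \emph{validation} vertex, with prior $(0,\pi)$. We take
\[
\Lambda=\sqrt{N/n}\begin{pmatrix}\bK&\nu I\\ \nu I&0\end{pmatrix}.
\]
At $\nu=0$, the map defining $\lambda(P)$ converges, as $d\to\infty$, to the map that applies $\cT$ to the upper left block and sets the other blocks to zero. The spectral radius is continuous. So we can fix a constant $\nu\in(0,\frac12]$ such that, for all large $d$,
\begin{equation}\label{eq:ks}
\lambda(P)\le1-\Omega(1).
\end{equation}
From now on we regard the priors and label vectors of both kinds of vertices as elements of $\R^k$.

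\paragraph{The test.}
Let $\mathcal A$ be an algorithm that beats message passing by $\e$. We may assume that $\mathcal A$ starts by permuting the vertices at random. Call an output \emph{good} for the labels $x$ if it satisfies \eqref{eq:rec} or \eqref{eq:learn} with $\e/2$ in place of $\e$. The constants $c_1,c_3$ in the test are given by the lemmas that follow it.

\begin{algorithm}[Reduction from testing to beating message passing]\label{alg:red}
\mbox{}\\
\textbf{Input:} a graph on $N$ vertices and their priors.\\
\textbf{Output:} $f\in\{0,1\}$.
\begin{enumerate}
\item Keep the first $n$ main vertices and the first $n$ validation vertices. Return $0$ if there are too few. Let $G'$ be the graph on the main vertices, with associated matrix $Y'$.
\item For each main vertex $i$, independently draw a history $(\tau_i,y_i)$ from its conditional law given $q_i$. Let $U\in\R^{n\times R}$ have rows $u_i$.
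\item Draw $\xi\in\R^{n\times R}$ with standard Gaussian entries, put $\sigma=1/B$, and compute
\[
g=Y'U+\sigma\xi,\qquad v^0=\tau-\tfrac12U\Gamma-g .
\]
Obtain $v$ from $v^0$ by setting to zero each row of norm greater than $B^2$. Put $b=vU^\top+Uv^\top$ and $\alpha=2\omega B^3$. Obtain $G$ from $G'$ by independently resampling each pair, with probability $\alpha$, from $\Ber\big(p+\omega p(1-p)b_{ij}/\alpha\big)$.
\item Repeat the following $\lceil\exp(2nd^{-c_1/2})\rceil$ times. In a fresh copy of $G$, resample each pair from $\Ber(p)$ with probability $\beta$. Run $\mathcal A$ on the result, and convert its output into candidate sets by Lemma~\ref{lem:sets}.
\item Return $1$ if some candidate set $I$ satisfies
\begin{equation}\label{eq:pass}
\frac1n\sum_{j}\cos\Big(\sum_{i\in I}Y^{\mathrm{val}}_{ij}\Big)\le e^{-|I|/2n}-2c_3 ,
\end{equation}
and return $0$ otherwise. Here $j$ ranges over the validation vertices, and $Y^{\mathrm{val}}_{ij}=\omega(\one\{ij\text{ is an input edge}\}-p)$.
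\end{enumerate}
\end{algorithm}

The probabilities in step 3 lie in $[0,1]$ because $|b_{ij}|\le2B^3$. In the next four lemmas we condition on step 1 finding enough vertices. This does not affect the law of the vertices that are kept.

\begin{lemma}[Simulation]\label{lem:sim}
There is a constant $c_1\in(0,\frac14]$ such that, under $P$, the law of $(x,G)$ after step 3 has relative entropy at most $nd^{-c_1}$ with respect to the joint law of labels and graph in $\SBM(n,d,\pi,\bK)$.
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amp}
Let $h(x,G)$ be the probability that one repetition of step 4 produces a good output. Under $P$, we have $h(x,G)\ge\exp(-nd^{-c_1/2})$ with probability $1-O(d^{-c_1/2})$.
\end{lemma}

For a set $I$ of main vertices, write $e_I=\frac1n\sum_{i\in I}(X_i-q_i)$.

\begin{lemma}[Candidate sets]\label{lem:sets}
There are a constant $c_2>0$ and a polynomial-time procedure that maps the priors and an output of $\mathcal A$ to $O(n^2)$ sets, with the following property. With probability $1-e^{-\Omega(n)}$ over the labels and priors, every good output yields a set $I$ with $\|e_I\|\ge c_2$.
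\end{lemma}

\begin{lemma}[Cross validation]\label{lem:val}
There is a constant $c_3>0$ with the following property. Condition on the priors, on steps 1--4 and, under $P$, on the labels of the main vertices. Under $Q$, any given set satisfies \eqref{eq:pass} with probability at most $e^{-c_3^2n/2}$. Under $P$, any given set with $\|e_I\|\ge c_2$ violates \eqref{eq:pass} with probability at most $e^{-c_3^2n/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
The first claim follows from \eqref{eq:ks} and Theorem~\ref{thm:ldlr}.

Under $P$, step 1 finds enough vertices with probability $1-\exp(-\Omega(n^{1/3}))$. By Lemma~\ref{lem:amp}, step 4 produces a good output with probability $1-O(d^{-c_1/2})$. By Lemmas~\ref{lem:sets} and~\ref{lem:val}, the test then returns $1$ except with probability $e^{-\Omega(n)}$.

Under $Q$, there are $O(n^2)\exp(2nd^{-c_1/2})$ candidate sets. For large $d$, Lemma~\ref{lem:val} and a union bound give $Q(f=1)\le e^{-c_3^2n/4}$.

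Step 2 is implemented by rejection sampling: draw a fresh history and round it, until the result equals $q_i$. The expected number of trials per vertex is the number of atoms of $\mu_1$, which is at most $(B+1)^k$. We return $0$ if the total number of trials exceeds $n^2(B+1)^k$. This lowers $P(f=1)$ by at most $1/n$ and does not raise $Q(f=1)$. All other work, apart from the calls to $\mathcal A$, takes polynomial time per repetition. Taking $c$ small enough gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sparse}]
Suppose that Theorem~\ref{thm:main} fails for infinitely many $n$. Since $d\ge n^{\Omega(1)}$, Theorem~\ref{thm:red} gives tests that run in time $\exp(N^{\delta'})$ for a constant $\delta'<1$ and strongly distinguish $P$ from $Q$. This contradicts Conjecture~\ref{conj:ld}.

Suppose that Theorem~\ref{thm:sparse} fails. Then for each $j$ there are $n_j/2\ge d_j\ge j$ and an algorithm with running time $\exp(n_j/j)$ that beats message passing by $\e$. Along this sequence, Theorem~\ref{thm:red} gives strongly distinguishing tests with running time $\exp(o(N))$. This contradicts Conjecture~\ref{conj:exp}.
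\end{proof}

\subsection{Proof of Lemma~\ref{lem:fp}}

Choose $\eta_0>0$ with $\|S_{2\eta_0}-S_*\|\le\e'$. Then choose $\beta$ with $((1-\beta)^{-2}-1)\|K\|^2\le\eta_0$. For $\eta\in(0,\eta_0)$, let $\bar S_\eta$ be the least fixed point of $\Psi_\eta(S)=\eta I+\bK F(S)\bK$. The map $F$ is monotone and $0\preceq F\preceq I$. Comparing the iterations from $0$ therefore gives $S_*\preceq\bar S_\eta\preceq S_{2\eta_0}$.

The function $\eta\mapsto\bar S_\eta$ is increasing in the positive semidefinite order, so it is differentiable almost everywhere. Fix a point $\eta$ of differentiability. Put $\bar S=\bar S_\eta$, and let $H\succeq0$ be the derivative there. By Fact~\ref{fact:F}, differentiating the fixed point equation gives $H=I+\cT(H)$. Hence $H\succeq I$ and
\[
\cT(H)\preceq\kappa_0H,\qquad\kappa_0=1-1/\|H\|<1 .
\]

Define $\|A\|_H=\|H^{-1/2}AH^{-1/2}\|$ and $T=H^{-1/2}\bK V(m_{\bar S})H^{1/2}$. The last display says that $\E TT^\top\preceq\kappa_0I$. By Cauchy--Schwarz, $\|\E TAT^\top\|\le\kappa_0\|A\|$ for every matrix $A$. Thus $\|\cT(A)\|_H\le\kappa_0\|A\|_H$, which proves (1).

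By induction, $S^{(t+1)}-S^{(t)}\succeq\eta2^{-t-1}I$ and $S^{(t)}\preceq\bar S$. The limit of the sequence is a fixed point of $\Psi_\eta$, so it equals $\bar S$. Since $\cT$ is the derivative of $\Psi_\eta$ at $\bar S$, as $t\to\infty$ we have
\[
\|\bar S-S^{(t+1)}\|_H\le(\kappa_0+o(1))\|\bar S-S^{(t)}\|_H+O(2^{-t}).
\]
This gives (2) for any $\kappa\in(\max\{\kappa_0,\frac12\},1)$.

For (3), note that $F(S)\one=\pi$ for every $S$. For a unit vector $z\perp\one$,
\begin{equation}\label{eq:var}
\|V(m)z\|\ge z^\top V(m)z=\min_{s\in\R}\sum_am(a)(z_a-s)^2\ge\min_am(a).
\end{equation}
Uniformly over $0\preceq S\preceq\bar S$, we have $\min_am_S(a)=\Omega(1)$ with probability at least $\frac12$. So Fact~\ref{fact:F} gives
\[
z^\top\Sigma_tz\ge\eta2^{-t}\inf_{0\preceq S\preceq\bar S}\E\|V(m_S)z\|^2=\Omega(2^{-t}).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:amp}}

Call $x$ \emph{typical} if each community $a$ has size within $n^{0.6}$ of $\pi_an$. This fails with probability $\exp(-\Omega(n^{0.2}))$. The success probability of $\mathcal A$ given the labels depends only on the community sizes. For some typical vector of sizes it is at least $\e/2$.

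Fix a typical $x$. By changing $O(n^{0.6})$ labels we reach a labeling $x'$ with that vector of sizes. The laws $\cG_{XKX^\top}$ and $\cG_{X'KX'^\top}$ differ on $O(n^{1.6})$ pairs, and each such pair has $\chi^2$-divergence $O(1/n)$. An output that satisfies \eqref{eq:rec} or \eqref{eq:learn} for $x'$ is good for $x$. By Cauchy--Schwarz, on input from $\cG_{XKX^\top}$ the output of $\mathcal A$ is therefore good for $x$ with probability at least $\exp(-O(n^{0.6}))$.

Put $\theta=X\bK X^\top$. The noise in step 4 maps $\cG_\theta$ to $\cG_{XKX^\top}$, so
\[
\E_{G\sim\cG_\theta}h(x,G)\ge\exp(-O(n^{0.6})).
\]
Let $p_{ij}$ be the edge probabilities of $\cG_\theta$. The noise in step 4 is the composition of two operations. The first resamples each pair from $\Ber(p_{ij})$ with probability $\beta/2$. The second resamples it from $\Ber(p-(1-\beta)(p_{ij}-p))$ with probability $\beta/(2-\beta)$.

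Hence $h(x,\cdot)$ is the image of a $[0,1]$-valued function under the resampling operator of the product measure $\cG_\theta$, at rate $\beta/2$. With $s=\beta/4$, Fact~\ref{fact:rh} gives
\[
\E_{G\sim\cG_\theta}h(x,G)^{-s}\le\exp(O(n^{0.6})).
\]
Let $\Phi=s\,\one\{x\text{ typical}\}\log(1/h(x,G))\ge0$. By Fact~\ref{fact:dv} and Lemma~\ref{lem:sim},
\[
\E_P\Phi\le nd^{-c_1}+O(n^{0.6})\le2nd^{-c_1}.
\]
Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:sets}}

Write $q$ also for the $n\times k$ matrix of priors, and put $\bar X=X-q$. We have $\E[X_i\mid q_i]=q_i$, and $\mu_1$ is close to the law of $m_{\bar S}$. By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$,
\[
\frac1n\sum_i\max_z\ip{q_i,\phi(\cdot,z)}\le\val_\phi(S_*)+\frac\e4,\qquad
\frac1{n^2}\nf{XKX^\top-qKq^\top}^2\ge\mse(S_*)-\frac\e4 .
\]
We work on this event.

\emph{Recovery.} A good output $z$ satisfies $\frac1n\sum_i\ip{\bar X_i,\phi(\cdot,z_i)}\ge\e/4$. So one of the level sets $I$ of $z$ has $\|e_I\|_1\ge\e/(4|\mathcal Z|)$. The procedure lists these level sets.

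\emph{Learning.} Symmetrize the output, which does not increase its error, and put $\hat\theta=(\hat\Theta-p\one\one^\top)/\sqrt{p(1-p)/n}$. Let
\[
A=\tfrac1n(\hat\theta-qKq^\top),\qquad
E=\tfrac1n(XKX^\top-qKq^\top)=\tfrac1n(\bar XKX^\top+qK\bar X^\top).
\]
A good output has $\nf{A-E}^2\le\nf E^2-\e/4$. It follows that $\nf A\le2\nf E=O(1)$ and
\[
\e/8\le\ip{A,E}\le2\|K\|\,\nf{A\bar X}/\sqrt n .
\]
So some nonzero row $z$ of $A$, rescaled to have norm $\sqrt n$, satisfies $\|\frac1n\sum_iz_i\bar X_i\|=\Omega(1)$. Now
\[
\frac1n\sum_iz_i\bar X_i=\int_0^\infty\big(e_{\{i:z_i>t\}}-e_{\{i:z_i<-t\}}\big)\,dt .
\]
At most $n/t^2$ entries of $z$ exceed $t$ in absolute value, so the range $t>t_0$ contributes at most $\sqrt2/t_0$ in norm. Taking $t_0$ to be a large constant shows that one of these threshold sets has $\|e_I\|=\Omega(1)$. The procedure lists all threshold sets of all rows of $A$.\qed

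\subsection{Proof of Lemma~\ref{lem:val}}

Under the conditioning in the lemma, the variables $Z_j=\sum_{i\in I}Y^{\mathrm{val}}_{ij}$ are independent and identically distributed. Under $P$, given $X_j$, the variable $Z_j$ is a sum of independent terms, each within $\omega$ of its mean. Its variance is $|I|/n+O(\omega)$, and its mean is $\nu\ip{e_I,X_j-\pi}\in[-1,1]$. Expanding the characteristic function of each term to second order gives
\[
\E_P\cos Z_j=e^{-|I|/2n}\,\E\cos\big(\nu\ip{e_I,X_j-\pi}\big)+O(\omega).
\]
In the same way, $\E_Q\cos Z_j=e^{-|I|/2n}+O(\omega)$.

Since $e_I\perp\one$, inequality \eqref{eq:var} gives $\E\ip{e_I,X_j-\pi}^2\ge\|e_I\|^2\min_a\pi_a$. Also $\cos t\le1-t^2/3$ on $[-1,1]$. Define $c_3$ by
\[
4c_3=\tfrac13e^{-1/2}\nu^2c_2^2\min_a\pi_a .
\]
For large $d$, the mean of $\cos Z_j$ is at least $e^{-|I|/2n}-c_3$ under $Q$. If $\|e_I\|\ge c_2$, it is at most $e^{-|I|/2n}-3c_3$ under $P$. Hoeffding's inequality gives both claims.\qed

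\section{Simulating a general block model}\label{app:sim}

In this section we prove Lemma~\ref{lem:sim}. All expectations refer to steps 2 and 3 of Algorithm~\ref{alg:red} under $P$. Let $\cF$ be generated by $(x,q,\tau,y)$, and put
\[
\theta=X\bK X^\top,\qquad\theta'=(X-q)\bK(X-q)^\top,\qquad\theta''=(1-\alpha)\theta'+b .
\]
The tuples $(x_i,q_i,\tau_i,y_i)$ are independent copies of the tuple defined in Appendix~\ref{app:main}, and $w=\tau-X\bK L$. Given $\cF$, the graph $G'$ has law $\cG_{\theta'}$.

Let $W=Y'-\E[Y'\mid\cF]$. Given $\cF$, its entries above the diagonal are independent and centered. They are bounded by $\omega$ and have variance at most $2/n$. The resampling in step 3 satisfies
\begin{equation}\label{eq:nudge}
\E[Y_{ij}\mid\cF,G',g]=(1-\alpha)Y'_{ij}+b_{ij}/n=\theta''_{ij}/n+(1-\alpha)W_{ij}\qquad(i\ne j).
\end{equation}

We write $\iota$ for any quantity of absolute value at most $B^{C_0}d^{-1/4}$, where $C_0$ is an absolute constant that may change from line to line. For random $n\times R$ matrices, $A\approx A'$ means $(\E\nf{A-A'}^2/n)^{1/2}=\iota$. For random $R\times R$ matrices it means $(\E\nf{A-A'}^2)^{1/2}=\iota$. Note that $R\le B$ and $n\ge d$. Define
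\[
Z=\tau+UJ^\top-YU .
\]

\begin{lemma}[Likelihood comparison]\label{lem:ref}
The relative entropy in Lemma~\ref{lem:sim} is at most
\[
\E\bigg[\log\frac{\cG_{\theta''}(G)}{\cG_\theta(G)}-\frac{\nf w^2-\nf g^2}2\bigg]
+\frac{\E\nf Z^2-\E\nf{\sigma\xi}^2}{2\sigma^2}.
\]
\end{lemma}

\begin{lemma}[The graph agrees with the histories]\label{lem:agree}
$Z\approx\sigma\xi$.
\end{lemma}

\begin{lemma}[Cancellation]\label{lem:cancel}
\[
\E\log\frac{\cG_{\theta''}(G)}{\cG_\theta(G)}\le\frac{\E\nf w^2-\E\nf g^2}2+n\iota+O\big(nR(\sigma+\kappa^{r/2})\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Since $\sigma=1/B$, Lemma~\ref{lem:agree} shows that the last term in Lemma~\ref{lem:ref} is $n\iota$. By Lemma~\ref{lem:cancel}, the relative entropy is at most
\[
n\big(B^{C_0}d^{-1/4}+O(R2^{-r}+R\kappa^{r/2})\big).
\]
We may assume $C_0\ge3$. Fix $\gamma=1/(8C_0)$. Then $B^{C_0}\le d^{1/8}$, $R=O(\log d)$ and $r=\Omega(\log d)$, so the bound is $nd^{-\Omega(1)}$. This choice also ensures that $\omega B^3\to0$ as $d\to\infty$, which we use throughout.
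\end{proof}

\subsection{Proof of Lemma~\ref{lem:ref}}

For a fixed matrix $b$, let $T_b(G',G)$ be the transition probability of the resampling in step 3. It maps $\cG_{\theta'}$ to $\cG_{\theta''}$. By Bayes' rule there is a Markov kernel $T^*$, depending on $\theta'$ and $b$, with
\begin{equation}\label{eq:bayes}
\cG_{\theta'}(G')\,T_b(G',G)=\cG_{\theta''}(G)\,T^*(G,G').
\end{equation}
Let $\varphi_\sigma$ be the density of an $n\times R$ matrix of independent $N(0,\sigma^2)$ entries. Given $(x,y)$, the density of $(\tau,q,G',g,G)$ in the reduction is
\begin{equation}\label{eq:dens1}
\varphi_1(w)\cdot\Pr[q\mid x,\tau,y]\cdot\cG_{\theta'}(G')\cdot\varphi_\sigma(g-Y'U)\cdot T_b(G',G).
\end{equation}
Here $U$ is a function of $(\tau,y)$, and $b$ is a function of $(\tau,y,g)$.

We define a second law on the same variables. Draw $(x,y)$ as before, and draw $G\sim\cG_\theta$. For $t=0,\dots,r$ in turn, compute each $u_i^t$ from $(\tau_i^{<t},y_i^{<t})$ by the same function as before, and set
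\[
\tau_i^t=\sum_jY_{ij}u_j^t-\sum_{s<t}J_{ts}u_i^s+N(0,\sigma^2I),
\]
with fresh noise each time. Here $J_{ts}$ denotes a block of $J$. Then draw $q$ from $\Pr[\,\cdot\mid x,\tau,y]$, draw $g$ with independent standard Gaussian entries, and draw $G'$ from $T^*(G,\cdot)$.

Because $J$ is strictly block lower triangular, the noise in this recursion is exactly $Z$. So the second law has density
\begin{equation}\label{eq:dens2}
\cG_\theta(G)\cdot\varphi_\sigma(Z)\cdot\Pr[q\mid x,\tau,y]\cdot\varphi_1(g)\cdot T^*(G,G')
\end{equation}
given $(x,y)$. Under it, $(x,G)$ is distributed as $\SBM(n,d,\pi,\bK)$.

By \eqref{eq:bayes}, the expected logarithm of the ratio of \eqref{eq:dens1} to \eqref{eq:dens2} is the expression in the lemma. Relative entropy does not increase when we pass to the marginals on $(x,G)$.\qed

\subsection{Proof of Lemma~\ref{lem:agree}}

We begin with three estimates, which we also use in the next subsection.

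By \eqref{eq:q}, $\E(X_j-q_j)u_j^\top=0$. So, given the data of vertex $i$, the vectors $\theta'_{ij}u_j$ for $j\ne i$ are independent and centered. It follows that $\E[Y'\mid\cF]\,U\approx0$. Also $\E\nf{WU}^2\le2nR$. Therefore
\begin{equation}\label{eq:g}
g\approx WU+\sigma\xi,\qquad \E\nf{Y'U}^2=O(nR),\qquad\E\nf g^2=O(nR).
\end{equation}

Next, $\E\nf{U^\top WU}^2\le4B^4n$ and $\E\nf{U^\top\xi}^2=nR^2$. Together with \eqref{eq:u}, \eqref{eq:J} and the variance bound for an average of independent terms, this gives
\begin{equation}\label{eq:lln}
\frac{U^\top U}n\approx I,\qquad\frac{U^\top w}n\approx J,\qquad\frac{U^\top\tau}n\approx\Gamma+J,\qquad\frac{U^\top g}n\approx0 .
\end{equation}

Finally, consider the truncation. Given $\cF$, each entry of $WU$ is a sum of independent centered terms bounded by $\omega B\le1$, with total variance at most $2B^2$. By Bernstein's inequality, its $L^s$ norm is $O_s(B)$ for each fixed $s$. The rows of $\E[Y'\mid\cF]\,U$ and of $U\Gamma$ have norm $O(B)$. Hence $\|v_i^0\|$ has $L^s$ norm $O_s(B\sqrt R)$, and
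\[
\E\big[\|v_i^0\|^2\,\one\{\|v_i^0\|>B^2\}\big]\le B^4\,O_s(\sqrt R/B)^s .
\]
For a large enough constant $s$ this is at most $1/d$. Thus
\begin{equation}\label{eq:trunc}
v\approx v^0 .
\end{equation}

We now compute $YU$. By \eqref{eq:lln} and \eqref{eq:trunc}, $v^\top U/n\approx\frac12\Gamma+J^\top$. The rows of $v$ and $U$ have norm at most $B^2$, so
\begin{equation}\label{eq:bU}
\frac{bU}n=v\,\frac{U^\top U}n+U\,\frac{v^\top U}n\approx v^0+\tfrac12U\Gamma+UJ^\top=\tau+UJ^\top-g .
\end{equation}
Removing the diagonal of $b$ changes each row of $bU/n$ by $O(B^4/n)$, which is negligible.

Let $\Xi=Y-\E[Y\mid\cF,G',g]$. Its entries above the diagonal are conditionally independent and centered. The pair $\{i,j\}$ changes in step 3 with conditional probability at most $\alpha(2p+G'_{ij})$. So $\E\,\Xi_{ij}^2=O(\omega^2\alpha p)=O(\alpha/n)$. This gives $\E\nf{\Xi U}^2=O(n\alpha B^2)$, that is, $\Xi U\approx0$. Also $\alpha Y'U\approx0$ by \eqref{eq:g}. Now \eqref{eq:nudge} and \eqref{eq:bU} give
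\[
YU\approx Y'U+\tau+UJ^\top-g=\tau+UJ^\top-\sigma\xi .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:cancel}}

Put $\Delta=\theta''-\theta$. It is a function of $(\cF,g)$, and its entries are $O(B^3)$.

\paragraph{Expanding the likelihood ratio.}
Fix a pair $\{i,j\}$, and let $p''$ and $p^\circ$ be its edge probabilities under $\cG_{\theta''}$ and $\cG_\theta$. Its contribution to the log-likelihood ratio is exactly
\[
\KL\big(\Ber(p'')\,\|\Ber(p^\circ)\big)+(G_{ij}-p'')(\logit p''-\logit p^\circ).
\]
Every $t$ between $p''$ and $p^\circ$ satisfies $t(1-t)=p(1-p)(1+O(\omega B^3))$. By Taylor's theorem, the contribution equals
\[
\frac{\Delta_{ij}^2}{2n}\big(1+O(\omega B^3)\big)+\Big(Y_{ij}-\frac{\theta''_{ij}}n\Big)\Delta_{ij}\big(1+O(\omega B^3)\big),
\]
where both error factors are functions of $(\cF,g)$. Summing over pairs and using \eqref{eq:nudge}, we get
\begin{equation}\label{eq:expand}
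\E\log\frac{\cG_{\theta''}(G)}{\cG_\theta(G)}=\E\sum_{i<j}\Big(\frac{\Delta_{ij}^2}{2n}+\Delta_{ij}W_{ij}\Big)+C\omega B^6\,\E\sum_{i<j}\psi_{ij}W_{ij}+n\iota ,
\end{equation}
for a constant $C$ and functions $\psi_{ij}$ of $(\cF,g)$ with $|\psi_{ij}|\le1$.

The array $\psi$ depends on $G'$, but only through the noisy observation $g$. For a fixed array with entries in $[-1,1]$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives
\[
\log\E\Big[\exp\Big(\sum_{i<j}\psi_{ij}W_{ij}\Big)\,\Big|\,\cF\Big]\le n .
\]
Apply Fact~\ref{fact:dv} to the laws of $G'$ given $(\cF,g)$ and given $\cF$, and then average. With $I(\cdot\,;\cdot)$ denoting mutual information,
\[
\E\sum_{i<j}\psi_{ij}W_{ij}\le n+I(G';g\mid\cF)\le n+\frac{\E\nf{Y'U}^2}{2\sigma^2}=O(nRB^2).
\]
So the middle term on the right of \eqref{eq:expand} is at most $n\iota$.

\paragraph{The structure of $\Delta$.}
Define $a=v-X\bK L+\frac12U\Gamma$. Its rows have norm $O(B^2)$. By \eqref{eq:g}--\eqref{eq:trunc},
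\begin{equation}\label{eq:a}
a\approx w-g,\qquad\frac{U^\top a}n\approx J,\qquad\E\nf a^2=O(nR).
\end{equation}
Let $M=UL^\top$, whose rows are $m_i^r$. Then
\[
b=X\bK M^\top+M\bK X^\top-M\bK M^\top+aU^\top+Ua^\top .
\]
By the identity \eqref{eq:split} for $\bK$, we have $\Delta=\Delta^0+\rho$, where
\[
\Delta^0=aU^\top+Ua^\top,\qquad\rho=(1-\alpha)\theta'-(X-M)\bK(X-M)^\top .
\]
The matrix $\rho$ is $\cF$-measurable. By \eqref{eq:q}, $\E\nf\rho^2=O(n^2(\kappa^r+\alpha^2))$.

\paragraph{The quadratic term.}
We have
\[
\frac{\nf{\Delta^0}^2}{4n}=\frac12\Tr\Big(a^\top a\,\frac{U^\top U}n\Big)+\frac n2\Tr\Big(\Big(\frac{U^\top a}n\Big)^2\Big).
\]
By \eqref{eq:lln} and \eqref{eq:a}, its expectation is $\frac12\E\nf{w-g}^2+\frac n2\Tr(J^2)+n\iota$. The trace vanishes by \eqref{eq:J}. Bounding the terms that involve $\rho$ by Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:quad}
\E\sum_{i<j}\frac{\Delta_{ij}^2}{2n}\le\frac{\E\nf\Delta^2}{4n}\le\frac12\E\nf{w-g}^2+n\iota+O(nR\kappa^{r/2}).
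\end{equation}

\paragraph{The linear term.}
Since $\rho$ is $\cF$-measurable, $\E\sum_{i<j}\rho_{ij}W_{ij}=0$. Since $W$ is symmetric with zero diagonal, $\sum_{i<j}\Delta^0_{ij}W_{ij}=\ip{a,WU}$. By \eqref{eq:g} and \eqref{eq:a},
\begin{equation}\label{eq:lin}
\E\sum_{i<j}\Delta_{ij}W_{ij}=\E\ip{w-g,g}+n\iota+O(nR\sigma).
\end{equation}
The lemma follows from \eqref{eq:expand}, \eqref{eq:quad}, \eqref{eq:lin} and the identity
\[
\tfrac12\nf{w-g}^2+\ip{w-g,g}=\tfrac12\nf w^2-\tfrac12\nf g^2 .\tag*{\qed}
\]

\section{Low-degree lower bound for centered block models}\label{app:ldlr}

\begin{proof}[Proof of Theorem~\ref{thm:ldlr}]
Let $\bar X_i=X_i-q_i$ and $\theta_{ij}=\ip{\bar X_i,\Lambda\bar X_j}$. Products of the variables $(G_{ij}-p)/\sqrt{p(1-p)}$ over sets $E$ of pairs are orthonormal under $Q$. Expanding in this basis for each value of the priors gives
\[
\Adv_{\le D}(P,Q)^2=\E_q\sum_{|E|\le D}N^{-|E|}\Big(\E\Big[\prod_{\{i,j\}\in E}\theta_{ij}\,\Big|\,q\Big]\Big)^2 .
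\]
Draw a second set of labels, independently given the priors, and mark its quantities with a tilde. Put $\Omega=\frac1{2N}\sum_{i,j}\theta_{ij}\tilde\theta_{ij}$, where the sum includes the diagonal.

The expansion of $\E[\Omega^s\mid q]$ has one term for each sequence of $s$ ordered pairs, and each term is $(2N)^{-s}$ times a square. Each set $E$ of size $s$ arises from $2^ss!$ sequences. Therefore
\begin{equation}\label{eq:adv}
\Adv_{\le D}(P,Q)^2\le\E\sum_{s\le D}\frac{|\Omega|^s}{s!}.
\end{equation}

Write $\mathcal K(H)=\Lambda H\Lambda$ and $\mathcal C(H)=\E[V(q)HV(q)]$. Then $\Omega=\frac12\ip{O,\mathcal KO}$, where $O=N^{-1/2}\sum_i\bar X_i\tilde{\bar X}_i^\top$. The summands of $O$ are independent and identically distributed. They are centered, have Frobenius norm at most $2$, and have covariance operator $\mathcal C$.

The self-adjoint operator $\mathcal C^{1/2}\mathcal K\mathcal C^{1/2}$ has norm $\lambda(P)\le\lambda_0$. Fix $\lambda_0<\lambda_1<\lambda_2<1$. For $\epsilon_1>0$ put $\mathcal C_1=\mathcal C+\epsilon_1\mathrm{Id}$. Since $\|\mathcal C_1^{1/2}-\mathcal C^{1/2}\|\le\sqrt{\epsilon_1}$, we can choose $\epsilon_1\le1$, depending only on $M$ and $\lambda_0$, so that $\|\mathcal C_1^{1/2}\mathcal K\mathcal C_1^{1/2}\|\le\lambda_1$.

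Put $O_1=\mathcal C_1^{-1/2}O$, so that $|\Omega|\le\lambda_1\nf{O_1}^2/2$. This is a normalized sum of independent centered vectors in $\R^{\ell^2}$, each with covariance at most the identity and norm at most $b_1=2/\sqrt{\epsilon_1}$. Apply Bernstein's inequality to each direction in a fine net of the unit sphere. We get constants $C',c'$, depending only on $\ell,M,\lambda_0$, with
\[
\Pr[\nf{O_1}\ge t]\le C'e^{-\lambda_2t^2/2}\qquad\text{for }0\le t\le\sqrt{c'N}.
\]

On the event $\nf{O_1}^2\le c'N$, we bound the sum in \eqref{eq:adv} by $\exp(\lambda_1\nf{O_1}^2/2)$. Integrating the tail bound shows that this event contributes $O(1)$.

On the complementary event we use $|\Omega|\le b_1^2N$. For $1\le D\le N$, its contribution is at most
\[
C'e^{-\lambda_2c'N/2}\,(eb_1^2N/D)^D .
\]
This is at most $C'$ when $D\le cN$ and $c$ is small enough.
\end{proof}

\section{Probability theory facts}\label{app:facts}

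\begin{fact}[Gaussian channels; see \cite{PP09}]\label{fact:F}
Independent observations $A_tX+N(0,I)$ give the same posterior law as a single observation with $S=\sum_tA_t^\top A_t$. The law of $m_S$ is continuous in $S$. For $S,H\succeq0$,
\[
F(S+H)-F(S)=\int_0^1\E\big[V(m_{S+tH})\,H\,V(m_{S+tH})\big]\,dt .
\]
In particular, $F$ is monotone and Lipschitz. On positive definite matrices it is continuously differentiable, with derivative $H\mapsto\E[V(m_S)HV(m_S)]$.
\end{fact}

The integral formula is the It\^o isometry for the posterior mean when one also observes $tH^{1/2}X$ plus a Brownian motion. That posterior mean is a martingale with diffusion coefficient $V(m)H^{1/2}$.

\begin{fact}\label{fact:stable}
If the map $\cT_0(H)=K\,\E[V(m_{S_0})HV(m_{S_0})]\,K$ has spectral radius less than $1$, then $S_*=S_0$.
\end{fact}

\begin{proof}
Let $H=\sum_{j\ge0}\cT_0^j(I)$. By Fact~\ref{fact:F}, $KF(S_0+tH)K=S_0+t(H-I)+o(t)$ as $t\downarrow0$. So for small $t$ and $\eta\le t/2$, the iteration defining $S_\eta$ stays below $S_0+tH$. Hence $S_0\preceq S_*\preceq S_0+tH$ for all small $t>0$.
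\end{proof}

\begin{fact}[Donsker--Varadhan inequality]\label{fact:dv}
For probability measures $\nu_1,\nu_2$ and any $\Phi$ bounded below, $\E_{\nu_1}\Phi\le\KL(\nu_1\|\nu_2)+\log\E_{\nu_2}e^\Phi$.
\end{fact}

\begin{fact}[Reverse hypercontractivity \cite{MOS13}]\label{fact:rh}
On a finite product probability space, let $T$ be the operator that resamples each coordinate from its marginal, independently with probability $\beta'$. If $s_2<s_1<1$ and $1-\beta'\le(1-s_1)/(1-s_2)$, then $\|Tf\|_{s_2}\ge\|f\|_{s_1}$ for all $f\ge0$. In particular, for $0\le f\le1$ and $s=\beta'/2$,
\[
\E(Tf)^{-s}\le\frac1{\E f^s}\le\frac1{\E\,Tf}.
\]
\end{fact}

\section{Extensions}\label{app:ext}

\subsection{Spiked Wigner matrices}

Redefine $\cG_\theta$ to be the law of a symmetric matrix with independent entries $Y_{ij}\sim N(\theta_{ij}/n,1/n)$ for $i<j$. Make the same change in Definition~\ref{def:cbm}, and measure the learning error by $n^{-2}\nf{\hat\theta-XKX^\top}^2$. Every spiked Wigner model of fixed rank with a finitely supported prior has this form, apart from its diagonal.

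\begin{theorem}
Theorem~\ref{thm:red} holds for these Gaussian models, with $d$ replaced by $n$ in all bounds.
\end{theorem}

\begin{proof}
Take $d=n$ in the definitions of $r$ and $\iota$, and make the following changes.

In step 3, put $Y_{ij}=Y'_{ij}+b_{ij}/n$ and $\alpha=0$. Then \eqref{eq:bayes} becomes a translation of variables, $\Xi=0$, and \eqref{eq:expand} holds with no error terms. Gaussian tail bounds replace Bernstein's inequality in the proof of \eqref{eq:trunc}.

In step 4, replace each entry $Y_{ij}$ by $(1-\beta)Y_{ij}+N(0,(2\beta-\beta^2)/n)$. This is the Ornstein--Uhlenbeck operator of $\cG_\theta$ with correlation $1-\beta$, followed by a translation. Borell's inequality \cite{Bor82} gives $\|Tf\|_{s_2}\ge\|f\|_{s_1}$ for this operator whenever $s_2<s_1<1$ and $(1-\beta)^2\le(1-s_1)/(1-s_2)$. It replaces Fact~\ref{fact:rh}, again with $s_1=-s_2=\beta/4$.

The formulas in the proof of Lemma~\ref{lem:val} become exact. In Appendix~\ref{app:ldlr}, use Hermite polynomials indexed by multisets of pairs. Their squared coefficients are precisely the terms in the expansion of $\sum_{s\le D}\E[\Omega^s\mid q]/s!$ that contain no diagonal pair, so \eqref{eq:adv} still holds.
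\end{proof}

\subsection{Encoding the priors in the graph}

\begin{theorem}
If $d\ge n^{\Omega(1)}$, the advantage bound and the second claim of Theorem~\ref{thm:red} also hold with $P$ replaced by a permutation-invariant law on graphs with no public priors, and with $Q$ replaced by an Erd\H os--R\'enyi graph of density $p$.
\end{theorem}

\begin{proof}
Add $N_0=\lceil(k+3)\log n/p\rceil$ new vertices, and make each pair that involves one of them an edge independently with probability $p$. The adjacency vector from an old vertex to the new vertices takes each value with probability at most $(1-p)^{N_0}\le n^{-k-3}$.

The law $\mu$ has at most $n^k$ atoms. Cutting the lexicographic order of adjacency vectors into intervals therefore gives an efficient map from adjacency vectors to priors, whose image law is within $n^{-2}$ of $\mu$ in total variation. Give each old vertex the prior determined in this way. Generate the labels and the remaining edges as in Definition~\ref{def:cbm}, and finally permute all vertices uniformly at random.

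The bound \eqref{eq:ks} is stable under this change of $\mu$. So Theorem~\ref{thm:ldlr} bounds the advantage before the permutation, since the likelihood ratio depends on the new edges only through the priors. Averaging over permutations cannot increase the advantage.

The test tries all ordered choices of the new vertices, reads off the priors, and runs Algorithm~\ref{alg:red} on each choice. It accepts if any run accepts. There are at most $(N+N_0)^{N_0}=\exp(O(n\log^2n/d))$ choices. The correct one gives an input within $O(1/n)$ of $P$ in total variation. Under the null, the bound $e^{-cn}$ holds for every fixed value of the priors, so it survives the union bound after decreasing $c$.
\end{proof}

\end{document}
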